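# An Entropy Law for the Battery Capacity of Heterogeneous Deferrable Demand

Claude

*Autonomous unpublished manuscript*

*Abstract*—Identical deferrable loads that emulate a battery must give up volume in exchange for charge and discharge rate. We determine how far this trade-off can be improved by mixing loads of different types, in the fluid model with stationary arrivals. Suppose that both rates are a fraction $r$ of the population's limits. The smallest fraction of the volume limit that must be given up, over all populations and all causal policies, is $4^{-1/r}$ up to absolute constants. For unequal rates the exponent is an entropy function, and our bounds match up to a factor linear in the ratio of the normalized rates. With perfect forecasts the trade-off persists, but $4^{-1/r}$ is replaced by $e^{-2/r}$. Losses this small require loads whose time scales span an exponentially wide range.

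## I. INTRODUCTION

A grid operator who buys balancing reserves needs to know in advance which power adjustments will be delivered. Deferrable loads, such as charging vehicles, can supply such reserves, but each load is flexible only until its deadline. A convenient contract hides this detail: the loads jointly promise to follow every signal that a specified battery could follow.

Madjidian, Roozbehani and Dahleh [1] studied this contract for a stream of identical loads. They found separate limits on volume, charge rate and discharge rate, and proved that the three cannot be reached together. They also argued, without a quantitative statement, that the trade-off extends to heterogeneous and uncertain loads.

We ask how much of the trade-off survives when the mix of loads is as favorable as possible. Let $c$, $\overline w$ and $\underline w$ be the volume and the two rates, each divided by the corresponding limit of the population. We seek the smallest loss $1-c$ that is compatible with given rates. The answer is governed by the entropy function

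$$H(x,y)=(x+y)\ln(x+y)-x\ln x-y\ln y .$$

Our results concern the fluid model of [1], with an arbitrary stationary mix of types. Under every causal policy, every population loses at least $\frac15 e^{-H(1/\overline w,\,1/\underline w)}$. We construct a population and a policy that match this bound within a factor depending only on $\overline w/\underline w$. For equal rates $r$, the best loss is therefore of order $4^{-1/r}$, whereas identical loads lose order $r^2$.

We also treat two further regimes. If $\underline w$ is fixed and $\overline w\to0$, the best loss has order $\overline w^{\lfloor 1/\underline w\rfloor}$. If the rates are equal and the whole signal is known in advance, it has order $e^{-2/r}$.

*Related work*

The closest result is in the sequel [2] to [1]; see also [3]. For identical loads, [2, Theorem 2] shows that mixed-slack policies realize every battery with $c+\overline w\,\underline w\le1$, and that this condition is necessary if one of the three parameters equals 1. Heterogeneous loads are listed there as future work.

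We build on both papers. The converse in [1] confronts a policy with two possible futures, and ours uses a separate future at every intermediate charge level. Within each load type, our policy uses the mixed-slack allocations of [2]. The choice of types and their coordination are new.

Aggregate limits for heterogeneous deferrable loads appear in [4], and battery models for heterogeneous thermostatic loads in [5]. Those works describe a given collection. We know of no earlier bound on the trade-off that is uniform over populations. That causal policies can be weaker than clairvoyant ones is known from scheduling [6] and is studied for reserve procurement in [7]. Our analysis of perfect forecasts uses two classical tools: cut conditions of the kind in [8], and the deletion of rainflow cycles [9].

*Notation*

We write $[x]_a^b=\max(a,\min(x,b))$, $x_+=\max(x,0)$, and $|U|$ for Lebesgue measure.

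## II. POPULATIONS OF DEFERRABLE LOADS

A load arrives at time $\tau$ and needs energy $E$ within a period $T$. Its power lies in $[0,\overline P]$, where $E/T<\overline P<\infty$. Its *type* $(a,b)$ consists of its run time $a=E/\overline P$ and its idle time $b=T-a$. Let $e_\tau(t)$ be the energy it has consumed by time $t$, divided by $\overline P$. We suppress the type in this notation. The load's requirements are

$$e_\tau(t)=0\ \ (t\le\tau),\qquad e_\tau(t)=a\ \ (t\ge\tau+a+b),\qquad e_\tau\text{ nondecreasing and 1-Lipschitz}. \tag{1}$$

A *population* is a nonzero Borel measure $\nu$ on $(0,\infty)^2$ with $\int(a+b+ab)\,d\nu<\infty$. Here $d\nu\,d\tau$ is the total power limit of the loads of type $(a,b)$ that arrive during $d\tau$. The model of [1] is a single atom of mass $\overline P/T$.

If each load consumes at its nominal rate $E/T$, the aggregate power is $\int a\,d\nu$. A *schedule* is a jointly measurable family of trajectories satisfying (1). It *tracks* a signal $w$ if

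$$\iint \dot e_\tau(t)\,d\tau\,d\nu=\int a\,d\nu+w(t)\quad\text{for almost every }t. \tag{2}$$

The energy $x_\sigma(t)=e_{t-\sigma}(t)$ of the load of age $\sigma$ lies between $\underline x_\sigma=[\sigma-b]_0^a$ and $\overline x_\sigma=[\sigma]_0^a$. Define the stored energy by

$$Q(t)=\int\!\!\int_0^{a+b}\big(x_\sigma(t)-\underline x_\sigma\big)\,d\sigma\,d\nu .$$

The schedule $x\equiv\underline x$ consumes the nominal aggregate power, so (2) is equivalent to

$$Q(t)=Q(0)+\int_0^t w\quad\text{for all }t. \tag{3}$$

## III. BATTERY EMULATION AND LOST VOLUME

Following [1], the battery $\mathbb B(\phi)$ with parameters $\phi=(C,\overline W,\underline W)$ is the set of signals that vanish for $t<0$ and satisfy

$$-\underline W\le w(t)\le\overline W,\qquad |\chi(t)|\le C/2,\qquad\text{where }\chi(t)=\int_0^t w .$$

A *policy* assigns a schedule to each signal. It is *causal* if the energies up to time $t$ depend only on the signal up to time $t$. A battery is *realizable* if some causal policy tracks all its signals. It is *realizable with foresight* if some policy, causal or not, does so. Negative times are available for initialization.

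Summing the three limits of [1, Proposition 1] over all types gives

$$C_{\max}=\int ab\,d\nu,\qquad \overline W_{\max}=\int b\,d\nu,\qquad \underline W_{\max}=\int a\,d\nu .$$

Every schedule has $0\le Q\le C_{\max}$ and $-\underline W_{\max}\le w\le\overline W_{\max}$. Set

$$c=C/C_{\max},\qquad \overline w=\overline W/\overline W_{\max},\qquad \underline w=\underline W/\underline W_{\max}.$$

For $\overline w,\underline w\in(0,1]$, let $\delta(\overline w,\underline w)$ be the infimum of $1-c$ over all populations and all realizable batteries with these normalized rates. Define $\delta_{\rm f}$ in the same way with foresight. A battery with $C=0$ is always realizable, so $\delta_{\rm f}\le\delta\le1$.

*Remark 1 (Finite and random arrivals):* Our lower bounds also cover loads that arrive as a stationary marked point process, such as a Poisson stream or a periodic stream with uniformly random phase. Let $d\nu\,d\tau$ be the expected arriving power limit, and suppose each signal is tracked almost surely. Take the conditional mean of $e_\tau$ given $(a,b,\tau)$, weighted by $\overline P$. This preserves (1) by convexity, gives (2) by linearity, and preserves causality in $w$.

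## IV. THE BEST POSSIBLE TRADE-OFF

We first state a bound for all populations and then a construction that matches it. The appendix contains all proofs. Write

$$\mathcal H=H(1/\overline w,\,1/\underline w),\qquad \rho=\max(\overline w/\underline w,\ \underline w/\overline w).$$

*Theorem 1:* For every population, every realizable battery with $\overline w,\underline w\in(0,1]$ satisfies

$$1-c\ \ge\ \tfrac15\,e^{-\mathcal H}. \qquad\triangledown$$

*Theorem 2:* For all $\overline w,\underline w\in(0,1]$, there are a compactly supported population and a realizable battery with these normalized rates such that

$$1-c\ \le\ 44\,(1+\rho)\,e^{-\mathcal H}. \qquad\triangledown$$

Since $H(x,x)=x\ln4$, the two theorems give

$$\tfrac15\cdot4^{-1/r}\ \le\ \delta(r,r)\ \le\ 88\cdot4^{-1/r},\qquad 0<r\le1. \tag{4}$$

The exponent comes from counting time scales. A battery can be asked to charge by any amount $y$ and then discharge. Each $y$ between the lost volume and $C$ imposes a separate requirement on the population, and on a logarithmic scale these values span about $\ln\frac1{1-c}$. A given type is useful over only part of this span. Its total contribution is $H(a/\underline W,b/\overline W)$, and the contributions sum to at most $\mathcal H$.

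The population in Theorem 2 places equal power on each octave of time scales, with extra power on the longest. As the battery charges from empty, the short loads fill first. The long loads then take over and also drain the short ones, so that these can be used again as the battery approaches full.

The next result shows that a wide range of time scales is necessary.

*Proposition 1:* If the run times of a population lie in $[a_0,La_0]$ for some $a_0>0$, then every realizable battery with $\overline w,\underline w\in(0,1]$ satisfies $1-c\ge\overline w\,\underline w/(4L)$. $\triangledown$

With $L=1$, this and [2, Theorem 2] show that the best loss for identical loads has order $\overline w\,\underline w$. To retain a fraction $c$ of their volume, identical loads must therefore reduce a common rate to order $\sqrt{1-c}$. By (4), the best population sustains a rate asymptotic to $\ln4/\ln\frac1{1-c}$ as $c\to1$.

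When the rates are very unequal, an integrality effect appears.

*Theorem 3:* Fix $\underline w\in(0,1]$ and let $n=\lfloor1/\underline w\rfloor$. There is a $\kappa>0$, depending only on $\underline w$, such that for all $\overline w\in(0,1]$,

$$\kappa\,\overline w^{\,n}\ \le\ \delta_{\rm f}(\overline w,\underline w)\ \le\ \delta(\overline w,\underline w)\ \le\ (2n\overline w)^n .$$

The upper bound needs only $n$ types. $\triangledown$

Thus, for fixed $\underline w>1/2$, heterogeneity reduces the loss by at most a constant factor. At $\underline w=1/2$, two types already change the loss from linear to quadratic in $\overline w$.

*Remark 2 (The factor $1+\rho$):* For fixed $\underline w$ and $\overline w\to0$, we have $e^{-\mathcal H}\sim(e\rho)^{-1/\underline w}$. By Theorem 3, $\delta e^{\mathcal H}$ then has order $\rho^{1/\underline w-\lfloor1/\underline w\rfloor}$. This exponent takes every value in $[0,1)$. Hence Theorem 1 cannot be improved by a factor that tends to infinity with $\rho$, and no power of $\rho$ below the first can replace $1+\rho$ in Theorem 2.

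Uncertainty in the signal is one of the causes of the trade-off identified in [1]. The last result measures its effect.

*Theorem 4:* For $0<r\le1$,

$$e^{-2/r}\ \le\ \delta_{\rm f}(r,r)\ \le\ 25\,e^{-2/r}. \qquad\triangledown$$

Perfect forecasts thus change the base in (4) from $4$ to $e^2$. For $r\le1/8$ we have $25e^{-2/r}<\frac15\,4^{-1/r}$. At these rates, foresight permits normalized parameters that no population can offer causally.

## V. SUMMARY

Every stationary population of deferrable loads faces a trade-off between volume and rates, as anticipated in [1]. For a suitable mix of time scales, however, the lost volume is exponentially small in the inverse normalized rate. We found its optimal order when the ratio of the normalized rates is bounded, when one rate is fixed, and, for equal rates, when forecasts are perfect. The exact constants remain open.

## APPENDIX

Three lemmas are used throughout. The lower bounds are trivial when $C=0$, so we assume $C>0$ in proving them.

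*Reflection.* Replacing $e_\tau(t)$ by $[t-\tau]_0^{a+b}-e_\tau(t)$ gives a schedule for type $(b,a)$. This replaces $w$ by $-w$ and $Q$ by $C_{\max}-Q$, exchanges the two rates, and preserves causality. In particular, $\delta$ is symmetric.

*Cells.* A *cell* is a tuple $(a,b,\alpha,\beta)$ with $0<\alpha<a$ and $0<\beta<b$. We usually write only $(\alpha,\beta)$. Give the cells the measure $dm=d\alpha\,d\beta\,d\nu$. The cells *occupied* at time $t$ form the set

$$\Lambda(t)=\{(\alpha,\beta):\ x_{\alpha+b-\beta}(t)>\alpha\}.$$

*Lemma 1:* Every schedule has $m(\Lambda(t))=Q(t)$. Moreover, if $(\alpha,\beta)\in\Lambda(t)$, then

$$(\alpha-h,\beta)\in\Lambda(t-h)\quad\text{for }0\le h<\alpha, \tag{5}$$
$$(\alpha,\beta-h)\in\Lambda(t+h)\quad\text{for }0\le h<\beta. \tag{6}$$

*Proof:* Change variables from $\beta$ to $\sigma=\alpha+b-\beta$. For fixed $\sigma$, the cells have $\underline x_\sigma<\alpha<\overline x_\sigma$, and the occupied ones have $\underline x_\sigma<\alpha<x_\sigma(t)$. This proves the first claim. The cells in (5) and (6) refer to the same load as $(\alpha,\beta)$ does at time $t$. So (5) holds because $e_\tau$ is 1-Lipschitz, and (6) holds because it is nondecreasing. ∎

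Put $u=\overline W\alpha$ and $v=\underline W\beta$, and define

$$G(y)=m\{u+v\le y\},\qquad F(y)=m\{u\le y,\ v\le y\}=\int\frac{\min(\overline Wa,y)\min(\underline Wb,y)}{\overline W\,\underline W}\,d\nu .$$

Both functions are invariant under reflection. Set $\varepsilon=(C_{\max}-C)/2$.

*Lemma 2:* If $\mathbb B(\phi)$ is realizable with foresight, then $\varepsilon>0$ and

$$F(q)\ge q-\varepsilon\qquad(0<q\le C). \tag{7}$$

If it is realizable, then also

$$G(q+q/n)\ge q-n\varepsilon\qquad(0<q\le C,\ n=1,2,\dots). \tag{8}$$

*Proof:* First consider a causal policy. Then $Q(0)$ does not depend on the signal. By (3), $Q$ takes a fixed value $\varepsilon_0\ge0$ when the battery is empty, and a fixed value $C_{\max}-\varepsilon_1\le C_{\max}$ when it is full. Here $\varepsilon_0+\varepsilon_1=2\varepsilon$. By reflection, we may assume $\varepsilon_0\le\varepsilon$.

Fix an initial segment of signal that empties the battery at time $t_0$. Let $w^s$ continue it with an *excursion of size $s$*: charge by $s$ at rate $\overline W$, then discharge by $s$ at rate $\underline W$. Let $\Lambda_q$ be the occupied set at the peak of $w^q$, so that $m(\Lambda_q)=q+\varepsilon_0$. We claim that

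$$m\big(\Lambda_q\cap\{u>q-s,\ v>s\}\big)\le\varepsilon_0\qquad(0\le s\le q). \tag{9}$$

By (5) with $h=(q-s)/\overline W$, a translate of this set is occupied at time $t_0+s/\overline W$ under $w^q$. The signals $w^q$ and $w^s$ agree until then, so the translate is also occupied under $w^s$. By (6) with $h=s/\underline W$, a further translate is occupied when the excursion of $w^s$ ends. The occupied set then has measure $\varepsilon_0$, which proves (9).

Now consider a cell with $u+v>q+q/n$. Let $j\le n$ be the largest integer with $jq/n<v$. Then $u>q-jq/n$: this is immediate if $j=n$, and follows from $v\le(j+1)q/n$ otherwise. Hence the $n+1$ sets in (9) with $s=jq/n$ cover all such cells of $\Lambda_q$. The remaining cells of $\Lambda_q$ have measure at least $q+\varepsilon_0-(n+1)\varepsilon_0$, which gives (8).

With foresight, use a single signal that contains, for every rational $q/C\in(0,1]$, an excursion of size $q$ from the empty level and a reflected excursion from the full level. Define $\varepsilon_0,\varepsilon_1$ for this signal, and again assume $\varepsilon_0\le\varepsilon$. The cases $s=0$ and $s=q$ of (9) need no causality, since they compare the peak of an excursion with its own beginning and end. They give $F(q)\ge q+\varepsilon_0-2\varepsilon_0$, and (7) follows by continuity of $F$.

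Finally, $F(q)/q\to0$ as $q\to0$ by dominated convergence, so (7) forces $\varepsilon>0$. ∎

We will repeatedly use the identity

$$\frac1{1-c}=1+\frac C{2\varepsilon}. \tag{10}$$

For the constructions, let $S_{a,b}(\ell)$ be the area of $\{\alpha+\beta<\ell\}$ within $(0,a)\times(0,b)$. Then

$$S_{a,b}'(\ell)=\min(\ell,\,a,\,b,\,a+b-\ell)_+,\qquad S_{a,b}(a+b-\ell)=ab-S_{a,b}(\ell).$$

*Lemma 3:* Let $\ell_{a,b}:[\theta_0,\theta_1]\to\mathbb R$ be a measurable family of 1-Lipschitz functions with $\ell_{a,b}(\theta_1)=(a+b)/2$. Suppose that

$$\Gamma(\theta)=\int S_{a,b}\big(\ell_{a,b}(\theta)\big)\,d\nu$$

satisfies $\Gamma'\ge1$ almost everywhere. Then $\mathbb B(C,1,1)$ is realizable for $C=C_{\max}-2\Gamma(\theta_0)$.

*Proof:* Extend the functions to $[\theta_0,2\theta_1-\theta_0]$ by $\ell_{a,b}(2\theta_1-\theta)=a+b-\ell_{a,b}(\theta)$. Then $\Gamma(2\theta_1-\theta)=C_{\max}-\Gamma(\theta)$. The function $\Gamma$ is Lipschitz with slope at least 1, so it has a 1-Lipschitz inverse on $[\Gamma(\theta_0),C_{\max}-\Gamma(\theta_0)]$. Define the causal policy

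$$\theta(t)=\Gamma^{-1}\big(\tfrac12C_{\max}+\chi(t)\big),\qquad x_\sigma(t)=\Big[\tfrac12\big(\sigma-b+\ell_{a,b}(\theta(t))\big)\Big]_{\underline x_\sigma}^{\overline x_\sigma}.$$

Since $|w|\le1$, the map $t\mapsto\ell_{a,b}(\theta(t))$ is 1-Lipschitz. Along a load $\sigma=t-\tau$, the bracketed expression and both saturation limits therefore have slopes in $[0,1]$. So does the saturated value, and (1) holds.

A cell is occupied exactly when $\alpha+\beta<\ell_{a,b}(\theta(t))$. By Lemma 1, $Q(t)=\Gamma(\theta(t))=\frac12C_{\max}+\chi(t)$, which is (3). ∎

### A. Proof of Theorem 1

We bound

$$J=\int\frac{dm}{u+v}=\int_0^\infty\frac{G(y)}{y^2}\,dy$$

from both sides. Direct integration gives $\int_0^x\!\int_0^y(u+v)^{-1}dv\,du=H(x,y)$. Also,

$$H(x,y)=\min_{0<p<1}\big(-x\ln p-y\ln(1-p)\big),$$

so $H$ is homogeneous of degree one and a minimum of linear functions. Hence

$$J=\int H\big(a/\underline W,\ b/\overline W\big)\,d\nu\le H\big(\underline W_{\max}/\underline W,\ \overline W_{\max}/\overline W\big)=\mathcal H .$$

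If $C<3\varepsilon$, the theorem follows from (10). Otherwise, define $z_*\ge1$ by $z_*^2+z_*+1=C/\varepsilon$. For $0<z\le z_*$, take $n=\lceil z\rceil$ and $q=\varepsilon(z^2+n)\le C$. Then

$$q+q/n=\varepsilon\,(z^2+n+z^2/n+1)\le y(z),\qquad\text{where }y(z)=\varepsilon\big((z+1)^2+1\big).$$

By (8), $G(y(z))\ge\varepsilon z^2$. Using the monotonicity of $G$ and integrating by parts,

$$J\ge\int_0^{z_*}\frac{\varepsilon z^2y'(z)}{y(z)^2}\,dz+\frac{\varepsilon z_*^2}{y(z_*)}=\int_0^{z_*}\frac{2z\,dz}{(z+1)^2+1}\ge\ln\frac{(z_*+1)^2+1}{2}-\frac\pi2 .$$

Since $(z_*+1)^2+1\ge C/\varepsilon+2$, identity (10) gives $1/(1-c)\le e^{\pi/2}e^{\mathcal H}<5e^{\mathcal H}$. ∎

### B. Proof of Theorem 2

By reflection, assume $\underline w\ge\overline w$. Set

$$p=\frac1{1+\rho}\le\frac12,\qquad \eta=H(p,1-p),\qquad L=e^{\mathcal H-1-\eta/p}.$$

By homogeneity, $\mathcal H=\eta/(p\underline w)$. We will realize a battery with

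$$1-c\le\frac4{(1-p)L}=\frac{4e}{p}\,(1-p)^{-1/p}\,e^{-\mathcal H}. \tag{11}$$

This suffices, because $(1-p)^{-1/p}\le4$ for $p\le1/2$, and $16e<44$. If $L\le2$, then (11) holds with $C=0$. So assume $L>2$.

*Population.* Use the types $(a,b)=(ph,(1-p)h)$ with $1\le h\le L$. Give $h$ the density $1/(\eta h^2)$, and add an atom of mass $(1/p+1/\eta)/L$ at $h=L$. Then

$$\int h\,d\nu=\frac{\ln L+1}{\eta}+\frac1p=\frac1{p\underline w}.$$

Thus $\underline W_{\max}=1/\underline w$ and $\overline W_{\max}=1/\overline w$, so $\overline W=\underline W=1$ gives the required normalized rates.

*Policy.* We apply Lemma 3 with

$$\ell_h(\theta)=\min\big(\theta,\ h(1-\theta/L)\big),\qquad 1\le\theta\le L/2 .$$

These functions are 1-Lipschitz, and $\ell_h(L/2)=h/2$. It remains to check that $\Gamma'\ge1$.

Let $k=S'_{p,1-p}$, so that type $h$ has $S_h'(\ell)=hk(\ell/h)$. We have $k(s)=k(1-s)$, $\int_0^1k(s)s^{-1}ds=\eta$, and $k(s)=\min(s,p)$ on $[0,\frac12]$. Define

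$$I(z)=\int_0^z\frac{k(s)}{s(1-s)}\,ds .$$

This function is increasing, is convex on $[0,p]$, and has $I(1/2)=\eta$. Therefore

$$I(z)\le\eta\,k(z)/p\qquad(0\le z\le\tfrac12). \tag{12}$$

Fix $\theta\in(1,L/2)$. Put $z=\theta/L$ and $h_\theta=\theta/(1-z)\in(1,L)$. There are three contributions to $\Gamma'(\theta)$.

1. Types with $h_\theta<h<L$ have $\ell_h=\theta$. By (12), they contribute
$$\frac1\eta\int_z^{1-z}\frac{k(s)}s\,ds=1-\frac{I(z)}\eta\ge1-\frac{k(z)}p .$$
2. Types with $1\le h<h_\theta$ have $\ell_h=h(1-z)$, with slope $-h/L$. They contribute
$$-\frac{k(z)(h_\theta-1)}{\eta L}\ge-\frac{k(z)}\eta .$$
3. The atom has $\ell_L=\theta$ and contributes $k(z)(1/p+1/\eta)$.

The sum is at least 1.

*Loss.* We have $\Gamma(1)\le\int S_h(1)\,d\nu$, and $S_h(1)$ is nondecreasing in $h$. Spreading the part $1/(\eta L)$ of the atom over $(L,\infty)$ with density $1/(\eta h^2)$ therefore does not decrease this integral. Since $S_L(1)\le pL$,

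$$\Gamma(1)\le\int_0^1\!\!\int_0^\infty\frac{k(\ell/h)}{\eta h}\,dh\,d\ell+\frac{S_L(1)}{pL}\le2 .$$

The atom alone gives $C_{\max}\ge(1-p)L$. Hence $1-c=2\Gamma(1)/C_{\max}$ satisfies (11). ∎

### C. Proof of Proposition 1

If $C<2\varepsilon$, then $1-c>1/2$ and we are done. Otherwise, (8) with $q=2\varepsilon$ and $n=1$ gives $G(4\varepsilon)\ge\varepsilon$.

Let $N$ be the total mass of $\nu$. Since $G(y)\le Ny^2/(2\overline W\,\underline W)$, we obtain $\varepsilon\ge\overline W\,\underline W/(8N)$. Moreover, $N\le\underline W_{\max}/a_0$ and $C_{\max}\le La_0\overline W_{\max}$. Thus $1-c=2\varepsilon/C_{\max}\ge\overline w\,\underline w/(4L)$. ∎

### D. Proof of Theorem 3

*Upper bound.* We may assume that $R=1/(n\overline w)>1$, since otherwise the bound exceeds 1. Put $g=(1+R)/2$. For $i=0,\dots,n-1$, give the type $(g^i,Rg^i)$ mass $g^{-i}$. Then $\underline W_{\max}=n$ and $\overline W_{\max}=1/\overline w$.

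Apply Lemma 3 with $\ell_i(\theta)=\min(\theta,g^{i+1})$ on $[1,g^n]$. On $(g^i,g^{i+1})$, type $i$ contributes 1 to $\Gamma'$, and no contribution is negative. Therefore

$$1-c=\frac{2\Gamma(1)}{C_{\max}}=\frac{\sum_ig^{-i}}{R\sum_ig^i}=\frac1{Rg^{n-1}}\le(2n\overline w)^n .$$

The normalized discharge rate is $1/n\ge\underline w$. Reducing it to $\underline w$ only shrinks the battery.

*Lower bound.* Put $\gamma=n+1-1/\underline w\in(0,1]$ and $y_0=2(n+1)\varepsilon/\gamma$. Define $K$ by $C=y_0K^n$. We claim that

$$K\le\frac{4n^2}{\gamma^2\,\overline w\,\underline w}. \tag{13}$$

We may assume $K>1$. With $y_i=y_0K^i$, inequality (7) gives

$$\sum_{i=0}^n\frac{F(y_i)}{y_i}\ge n+1-\frac\gamma2=\frac1{\underline w}+\frac\gamma2 .$$

For a fixed type, write $A=\overline Wa$, $B=\underline Wb$ and $f(y)=\min(A,y)\min(B,y)/y$. Then $f(y)\le\min(y,A,AB/y)$, so $f(y_i)f(y_j)\le AB/K$ whenever $i<j$. All but the largest of the $f(y_i)$ are thus at most $\sqrt{AB/K}$, and the largest is at most $A$. Integrating and applying the Cauchy–Schwarz inequality,

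$$\sum_{i=0}^n\frac{F(y_i)}{y_i}\le\frac1{\underline w}+\frac n{\sqrt{K\,\overline w\,\underline w}} .$$

Comparing the two estimates proves (13). Since $C/(2\varepsilon)=(n+1)K^n/\gamma$, identity (10) gives the lower bound with

$$\kappa=\frac{\gamma}{2(n+1)}\Big(\frac{\gamma^2\underline w}{4n^2}\Big)^n. \qquad∎$$

### E. Proof of Theorem 4

*Lower bound.* For $0<A\le B$,

$$\int_0^\infty\frac{\min(A,y)\min(B,y)}{y^2}\,dy=2A+A\ln\frac BA\le A+B .$$

Hence $\int_0^\infty F(y)y^{-2}dy\le1/\underline w+1/\overline w=2/r$. If $C\ge\varepsilon$, then (7) and monotonicity bound the same integral from below by

$$\int_\varepsilon^C\frac{y-\varepsilon}{y^2}\,dy+\frac{C-\varepsilon}C=\ln\frac C\varepsilon .$$

So $C/\varepsilon\le e^{2/r}$ in all cases, and (10) gives $1/(1-c)\le1+\frac12e^{2/r}\le e^{2/r}$.

*Upper bound.* For $r>2/5$, identical loads attain $1-c=r^2$ by [2, Theorem 2], stated in the introduction. This suffices, because $re^{1/r}<5$ on $[2/5,1]$. So let $r\le2/5$ and $C=2e^{2/r-5}\ge2$.

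*Step 1: the population.* We use types $a=b=h$ and take $\nu=\nu_1+\nu_2$. The measure $\nu_1$ has density $1/(2h^2)$ on $[2,C]$ and an atom of mass $1/(2C)$ at $C$. The measure $\nu_2$ is an atom of mass 3 at $h=2/3$. Then

$$\overline W_{\max}=\underline W_{\max}=\tfrac12\ln\tfrac C2+\tfrac52=\tfrac1r,\qquad C_{\max}=C+\tfrac13 .$$

It suffices to realize $\mathbb B(C,1,1)$ with foresight, since then $1-c\le1/(3C)<25e^{-2/r}$.

We need two facts about this population. First, $\nu_2$ alone realizes $\mathbb B(1,1,1)$, by Lemma 3 with $\ell(\theta)=\theta$ on $[\frac13,\frac23]$. Second,

$$\int\min(h,y)^2\,d\nu_1\ge\min(y,C)-\min(y,1)\qquad(y\ge0). \tag{14}$$

Indeed, the left side equals $y^2/4$ for $y\le2$, and $\min(y,C)-1$ for $y\ge2$.

*Step 2: cut conditions.* For a finite union $U$ of bounded intervals, define

$$f_h(U)=\int_{\mathbb R}\min\big(h,\ |U\cap[\tau,\tau+2h]|\big)\,d\tau-h|U|,\qquad f_\nu(U)=\int f_h(U)\,d\nu .$$

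Every signal tracked by $\nu$ satisfies $\int_Uw\le f_\nu(U)$, and likewise for $\nu_2$. Conversely, we claim that a bounded signal can be tracked if

$$\Big|\int_Uw\Big|\le f_\nu(U)\quad\text{for all }U. \tag{15}$$

The feasible families $\dot e$ form a convex, weak-* compact subset of $L^\infty(d\nu\,d\tau\,dt)$, and aggregation is weak-* continuous. The trackable signals therefore form a bounded, convex, weak-* compact subset of $L^\infty(\mathbb R)$. If $w$ lies outside this set, some $\psi\in L^1$ satisfies $\int\psi w>\max_{w'}\int\psi w'$, where $w'$ ranges over trackable signals. By density, we may take $\psi$ to be a step function with bounded support.

Run each load on the half of its window where $\psi$ is largest, breaking ties by time. For every $\lambda>0$, the resulting signal $w'$ has integral $f_\nu(U)$ over $U=\{\psi>\lambda\}$, and integral $-f_\nu(U)$ over $U=\{\psi<-\lambda\}$. Integrating in $\lambda$ and using (15) gives $\int\psi w'\ge\int\psi w$, a contradiction.

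*Step 3: a formula for $f_h$.* Call $(t,t')$ a *pair* if $t<t'$, $t\in U$, $t'\notin U$, and

$$|[t,t']\cap U|\le h,\qquad |[t,t']\setminus U|\le h .$$

We show that $f_h(U)$ is the area of the set of pairs. For a deadline $d$, the quantity $\min(h,|U\cap[d-2h,d]|)$ is the measure of those $t\in U\cap[d-2h,d]$ with $|U\cap[t,d]|\le h$. For fixed $t\in U$, the corresponding deadlines have measure $\min(2h,h+D(t))$, where

$$D(t)=\big|\{t'>t:\ t'\notin U,\ |U\cap[t,t']|\le h\}\big|\in[0,\infty].$$

Thus $f_h(U)=\int_U\min(h,D(t))\,dt$, and the integrand is the measure of the $t'$ paired with $t$.

*Step 4: deleting a cycle.* Label the times in $U$ by $+$ and all others by $-$. Write $+^y$ and $-^y$ for blocks of length $y$. Let $y$ be the length of a shortest finite run of equal labels. Both neighboring runs have length at least $y$, so the labeling contains $+^y-^y+^y$ or $-^y+^y-^y$ centered on this run.

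Delete the block $-^y+^y$ from this pattern and close the gap. The resulting set $U'$ has one interval fewer. We claim that

$$f_h(U)\ge f_h(U')+\min(h,y)^2. \tag{16}$$

In $U'$, place the deletion point at time 0. Index a $+$ time before 0 by the amount $\alpha$ of $+$ time between it and 0, and let $d_-(\alpha)$ be the amount of $-$ time in that interval. Set $d_-(\alpha)=\infty$ if no time has index $\alpha$. Similarly, index a $-$ time after 0 by the amount $\beta$ of $-$ time between 0 and it, and let $d_+(\beta)$ be the amount of $+$ time in that interval. Both functions are nondecreasing. The pairs that straddle 0 form the set

$$P_h=\{(\alpha,\beta)\in(0,\infty)^2:\ \alpha+d_+(\beta)\le h,\ \beta+d_-(\alpha)\le h\}.$$

Now reinsert the block. Pairs that do not straddle 0 are unaffected, and $P_h$ is replaced by $P_{h-y}$. The new pairs that use an inserted $-$ time or an inserted $+$ time are parametrized, respectively, by

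$$N_-=\{\beta\le y,\ \alpha\le h,\ \beta+d_-(\alpha)\le h\},\qquad N_+=\{\alpha\le y,\ \beta\le h,\ \alpha+d_+(\beta)\le h\}.$$

Translation by $(-y,-y)$ maps $P_h\cap\{\alpha>y,\beta>y\}$ into $P_{h-y}$. Also, $P_h\cap\{\beta\le y\}\subset N_-$ and $P_h\cap\{\alpha\le y\}\subset N_+$.

For the first pattern, $d_-$ vanishes on $(0,y)$. Then $N_-$ contains both the square $(0,\min(h,y))^2$ and the disjoint set $P_h\cap\{\beta\le y<\alpha\}$. Hence

$$|P_{h-y}|+|N_-|+|N_+|\ge|P_h|+\min(h,y)^2 .$$

For the second pattern, $d_+$ vanishes on $(0,y)$, and the same argument applies with $N_+$ containing the square. This proves (16).

*Step 5: the battery's cut values.* Consider a store of volume $C$ that starts empty. It charges at unit rate on $U$ unless it is full, and discharges at unit rate off $U$ unless it is empty. Let $\xi(t)$ be its level, and put $g_C(U)=\int_U\dot\xi$. We claim that

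$$\int_Uw\le g_C(U)\qquad\text{for all }w\in\mathbb B(C,1,1). \tag{17}$$

Let $\zeta=\chi+C/2$, and consider

$$\Delta(t)=\int_{U\cap(-\infty,t]}(\dot\xi-w)\ -\ \big(\xi(t)-\zeta(t)\big)_+ .$$

This function is initially zero, and $\dot\Delta\ge0$ almost everywhere:

- On $U\cap\{\xi<\zeta\}$ the store is not full, so $\dot\Delta=1-w\ge0$.
- On $\{\xi>\zeta\}\setminus U$ it is not empty, so $\dot\Delta=1+w\ge0$.
- At almost every other time, $\dot\Delta=0$.

This proves (17). Next, for the deletion in Step 4,

$$g_C(U)=g_C(U')+\min(y,C). \tag{18}$$

For the first pattern, the level after the initial $+^y$ is at least $\min(y,C)$. The block $-^y+^y$ then takes in $\min(y,C)$ and restores the level. For the second pattern, the level after the initial $-^y$ is at most $C-\min(y,C)$. The block $+^y-^y$ then takes in $\min(y,C)$ and restores the level, and deleting this block also yields $U'$. The argument applies to a store of any volume.

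*Step 6: conclusion.* Repeat the deletion until the set is empty, and let $y_1,y_2,\dots$ be the lengths used. By (18), (14) and (16),

$$g_C(U)-g_1(U)=\sum_i\big(\min(y_i,C)-\min(y_i,1)\big)\le f_{\nu_1}(U).$$

Also, $g_1(U)\le f_{\nu_2}(U)$. To see this, translate $U$ into $(1,\infty)$, which changes neither side. The signal that first empties $\mathbb B(1,1,1)$ and then follows the store of volume 1 is tracked by $\nu_2$, and its integral over $U$ is $g_1(U)$.

Hence $g_C(U)\le f_\nu(U)$. Applying (17) to $w$ and to $-w$ gives (15) for every $w\in\mathbb B(C,1,1)$. ∎
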